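# On the possibility of predicting the behavior of rational agents

Claude

*Autonomous unpublished manuscript*

Foster and Young showed that rational players who are uncertain about one another's payoffs may never learn to predict one another, even if their beliefs come from the true distribution of payoffs. In their model payoffs are independent across players. We show that an arbitrarily small departure from independence can reverse the conclusion, for any number of players and actions. Every independent payoff distribution with a density is arbitrarily close to a common prior with the same marginals under which myopic Bayesian players optimize exactly and yet, with probability one, learn to predict one another's actual mixed strategies and come close to Nash equilibrium. We then determine what the impossibility rests on. For all discount factors, it continues to hold when beliefs vary with a player's own payoffs in a Lipschitz manner, and it can fail under a Hölder condition of any order less than one.

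## Independence vs. Predictability

The case for Nash equilibrium is often made by an appeal to learning. Players begin in ignorance of each other's payoffs, update by Bayes' rule, and optimize. In time their forecasts should become accurate, and accurate forecasts together with optimization give equilibrium. Kalai and Lehrer (1) justified this reasoning when there are countably many possible payoff functions. When payoffs have a density, Jordan (2) showed that it fails for myopic players, and Foster and Young (3) showed that it fails for forward-looking ones. Almost every type of player is then too rarely indifferent to go on randomizing, so in games that require randomization someone keeps forecasting badly.

These results suggest that one of three things must be given up: exact optimization, a continuum of payoff types, or prediction. In this article we show that all three can be kept, in a standard Bayesian equilibrium of myopic players, if the prior is allowed an arbitrarily small amount of correlation. We also show that the correlation has to be irregular, and we find the critical degree of smoothness.

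**An Example.** Two myopic individuals, A and B, repeatedly play matching pennies with slightly perturbed, privately known payoffs. A is indifferent between heads (H) and tails (T) when B plays H with some probability $\tau_A$ near $1/2$. Call this A's *threshold*, and define $\tau_B$ likewise. In the Nash equilibrium each randomizes according to the other's threshold.

If the thresholds are independent, Bayesian play is a kind of bisection. In each period a player compares his threshold with a commonly known forecast and takes a pure action. The action is a surprise to the opponent, and it roughly halves the interval in which the threshold is known to lie.

Suppose that the intervals have shrunk to length $10^{-9}$. Imagine that someone now tosses 1,000 coins with bias $\tau_A$ and tells B only the *number* of heads. He does the same for A with bias $\tau_B$. Over the next 1,000 periods each player uses up his allotment of heads and tails in random order.

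From A's standpoint, B's actions are independent tosses with bias $\tau_A$. Thus A is exactly indifferent throughout and is willing to do his part, and the same goes for B. Both also predict well. B's true probability of H is the fraction of heads left in her allotment, and its squared distance from A's forecast averages less than 0.002. Yet the numbers carry almost no information: the likelihood of any one of them varies by a factor of about 1.000003 or less across the remaining thresholds. At the end both numbers are public, and bisection can resume.

The plan is to alternate single periods of bisection with longer and longer blocks of this kind. The unpredictable periods transmit the information, and they become a vanishing fraction of the whole. We shall see that no coin tosser is needed. All the numbers can be encoded in advance in the payoffs themselves, at the price of a small correlation.

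Earlier positive results are of a different nature. Jordan (4, 5) and Nyarko (6) showed that Bayesian *expectations* approach equilibrium, the latter allowing correlated types. This does not make expectations close to the strategies actually used. Foster and Young (7) and Noguchi (8) obtained approximate equilibrium behavior by relaxing exact optimization. Leike, Taylor, and Fallenstein (9) and Wyeth *et al.* (10) retain exact optimization within a countable class of environments, where an oracle can arrange the necessary ties. Nachbar (11, 12) identified a general conflict between optimization and learnable beliefs, and Norman (13) showed how to avoid it in a class of games that includes coordination games.

Two themes of our construction are familiar from one-shot games. Radner and Rosenthal (14) showed that correlation can force a continuum of types to randomize. Kajii and Morris (15) showed that small changes in a common prior can have large effects on equilibrium.

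**The Learning Model.** We use the framework of ref. 3, except that forecasts may depend on private information. There are $n\ge2$ players and a finite action space $X=\prod X_i$. Player $i$ has a payoff function $u_i\in\mathbb R^X$ and a discount factor $0\le\delta_i<1$. He is *myopic* if $\delta_i=0$. Payoffs are drawn once, the game is repeated forever, and all actions are observed. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

Player $i$'s *type* consists of $u_i$ and possibly a private signal $z_i\in[0,1]$, received before play. Throughout, $\nu=\nu_1\times\dots\times\nu_n$ is a distribution of payoffs in which each $\nu_i$ has a density. We write $\nu^*$ for $\nu$ together with independent uniform signals.

For each type and finite history $h$, a *strategy* $g_i$ specifies a distribution on $X_i$, and a *forecast* $f_i$ specifies a distribution on $X_{-i}$. Both are measurable. An action is *optimal* at $h$ if it begins a plan that maximizes expected discounted payoff from $h$ on, given the forecasts. A player is *rational* if he uses only optimal actions. A *Bayesian equilibrium* under a common prior $\pi$ consists of rational strategies, together with forecasts derived from $\pi$ and those strategies by Bayes' rule wherever it applies.

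**Prediction.** Let $q^t$ be the profile of mixed actions that the realized types use in period $t$. Let $q^t_{-i}$ be the resulting distribution on $X_{-i}$, and let $f_i^t$ be $i$'s forecast of it. As in ref. 3, player $i$ *learns to predict* on a given realization if

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T|f_i^t-q_{-i}^t|^2=0.\qquad[1]$$

Let $Q^1(u)$ be the set of Nash equilibria of the one-shot game $u$. Let $Q^\infty(u)\supseteq Q^1(u)$ be the set of mixed profiles that occur on the path of some Nash equilibrium of the repeated game. Play *comes close to Nash* if

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T \operatorname{dist}\big(q^t,Q^\infty(u)\big)^2=0.\qquad[2]$$

In all of our positive results, Eq. **2** holds with the smaller set $Q^1(u)$.

**A Possibility Theorem.** In our main result there are no signals. A player knows his own payoffs and observes past actions, and nothing else.

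**Theorem 1.** *Fix $n$, $X$, $\nu$, and $\varepsilon>0$, and let the players be myopic. There is a common prior $\pi$ on payoffs that has a density, has marginals $\nu_1,\dots,\nu_n$, and is within $\varepsilon$ of $\nu$ in total variation, with the following property. In some Bayesian equilibrium under $\pi$, with probability one, every player learns to predict and play comes close to Nash.*

The theorem places no restriction on the support of $\nu$. It applies to perturbed matching pennies, where under $\nu$ the probability that both players learn to predict is zero whatever their beliefs (2, 3). It also applies to any finite game perturbed by normal errors. Moreover, the prior we construct leaves the joint distribution of the payoff differences $u_i(x)-u_i(x')$ unchanged. The players' preferences thus remain exactly independent, and the correlation enters only through the levels of their payoffs.

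**The Scope of Impossibility.** Not every correlation will do. Suppose that each $u_i$ ranges over an open set. Let $\ell_i(u_i,z_i,h)$ be the sum of the logarithms of the probabilities that $i$'s forecasts gave to the opponents' actions along $h$, omitting any probabilities that were zero. Call the forecasts *$\alpha$-Hölder* if the location of the zeros does not depend on $u_i$ and there is a constant $\Lambda$ such that

$$|\ell_i(u_i,z_i,h)-\ell_i(u_i',z_i,h)|\le\Lambda\|u_i-u_i'\|^\alpha\quad\text{for all } u_i,u_i',z_i,h.$$

When $\alpha=1$ we call them *Lipschitz*. The hypothesis of ref. 3 is the case $\Lambda=0$.

**Theorem 2.** *Let the types have a density $D(u,z)$ with respect to $\nu^*$. Suppose either that the players are rational and have Lipschitz forecasts, or that they play a Bayesian equilibrium, $D>0$, and $\log D$ is Lipschitz in $u$ uniformly in $z$.*

*(a) Let $u^0$ be a two-person zero-sum game with at least two actions per player, in which every equilibrium has full support. There is $\lambda>0$, depending only on $u^0$ and the discount factors, such that almost surely on the event $\|u-u^0\|\le\lambda$, Eq. **2** fails and*

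$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i|f_i^t-q^t_{-i}|^2>0.\qquad[3]$$

*(b) For any number of myopic players, Eq. **3** holds almost surely on the event that $u$ has no pure equilibrium.*

The next result shows that no smaller exponent suffices.

**Theorem 3.** *Fix $0<\alpha<1$. Let $\nu$ be obtained from matching pennies by adding i.i.d. errors with a continuous density on $[-\lambda/2,\lambda/2]$, where $\lambda$ is sufficiently small.*

*(a) Let the players be myopic and let $\varepsilon>0$. There is a common prior on payoffs and signals, with payoff marginal $\nu$, whose density with respect to $\nu^*$ satisfies*

$$|D(u,z)-1|\le\varepsilon,\qquad |D(u,z)-D(u',z)|\le\varepsilon\|u-u'\|^\alpha,$$

*and under which some Bayesian equilibrium satisfies Eqs. **1** and **2** with probability at least $1-\varepsilon$.*

*(b) For any discount factors, there are $\alpha$-Hölder forecasts and rational strategies that satisfy Eqs. **1** and **2** with probability one.*

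Two limitations should be noted. First, these are existence results, and the priors are specially constructed. Second, the forecasts in Theorem 3(*b*) are subjective. We do not know whether forward-looking players can learn to predict under a *common* prior with a density in the games of Theorem 2(*a*). Our construction does not settle this, because such a player could gain later by departing from his allotment now.

**Proof of Theorem 1.** Three difficulties separate the example from the theorem. First, the allotments depend on the history but must be drawn before play, and advance knowledge of them must not disturb a player's incentives. Second, uncertainty must shrink fast enough that infinitely many blocks require only a little correlation in total. Third, the history may never rule out nearly degenerate games, which need not have an equilibrium near the current forecast. With three or more players, moreover, the allotments destroy the independence of the posterior.

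We begin with the first difficulty. Let $\theta=(\theta_1,\dots,\theta_n)$ be independent private parameters. A *protocol* draws, at each stage $s=1,2,\dots$, a profile of messages $m^s=(m_1^s,\dots,m_n^s)$ from a countable set. It does so with probabilities $\kappa(m^s\mid\theta,w^{s-1})$, where $w^{s-1}=(m^1,\dots,m^{s-1})$ is the *record*. Let $\kappa_i(m_i^s\mid\theta_i,w^{s-1})$ be the conditional probability of $i$'s message given only $\theta_i$ and the record.

**Lemma 1.** *For any protocol there are signals $z_i=(z_i^1,z_i^2,\dots)$, jointly distributed with $\theta$ and the messages, such that:*

*(i) for each $i$, the $z_i^s$ are independent uniform variables, independent of $\theta_i$;*

*(ii) $m_i^s$ is a function of $(\theta_i,z_i^s,w^{s-1})$;*

*(iii) the law of $m^s$ given $(\theta_i,z_i,w^{s-1})$ equals its law given $(\theta_i,m_i^s,w^{s-1})$;*

*(iv) relative to independent uniform signals, the density of $\theta$ and the first $s$ coordinates of the signals is*

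$$D_s=\prod_{r\le s}\frac{\kappa(m^r\mid\theta,w^{r-1})}{\prod_i\kappa_i(m_i^r\mid\theta_i,w^{r-1})},\qquad[4]$$

*where the messages are decoded by (ii).*

*Proof.* We use a randomized form of Rosenblatt's transformation (16). For each $(\theta_i,w^{s-1})$, divide $[0,1]$ into intervals of lengths $\kappa_i(\cdot\mid\theta_i,w^{s-1})$, one for each message. Run the protocol, and then draw each $z_i^s$ independently and uniformly from the interval belonging to $m_i^s$. This gives (*ii*) and (*iv*).

Given $(\theta_i,w^{s-1})$, the earlier coordinates of $z_i$ are independent of $m^s$. Hence $z_i^s$ is uniform conditional on $(\theta_i,w^{s-1},z_i^1,\dots,z_i^{s-1})$. This proves (*i*). It also shows that the coordinates after $s$ are independent of $(\theta_i,w^s,z_i^1,\dots,z_i^s)$, so they can be dropped from the conditioning in (*iii*). The law of the first $s$ coordinates given $(\theta_i,w^s)$ depends only on $(\theta_i,m_i^s,w^{s-1})$, and (*iii*) follows. ∎

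By interleaving digits we may regard $z_i$ as one uniform variable. Our protocol has three kinds of stage, the kind being determined by the record.

- In a *move*, $m_i^s$ is an action, which $i$ plays for one period.
- In a *block* of length $L$, $m_i^s$ is an allotment of $L$ actions, that is, a count for each action. Player $i$ samples from it without replacement for $L$ periods.
- In an *announcement*, all the messages are equal and no time passes.

By (*ii*) and induction, each player knows the record at the start of each stage. Given the allotments, the orders in which they are played are independent of everything else. By (*iii*), therefore, $i$ forecasts as if he knew only $\theta_i$, the record, his current message, and the actions so far in the current block.

It will suffice to check that the prescribed actions are almost surely optimal. The remaining pairs of types and histories have probability zero. Working forward in time, we assign them best replies to the Bayesian forecast, or to an arbitrary forecast where Bayes' rule is silent. This does not change the distribution of play.

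Now fix an outcome $x^0$, and let $\theta_i=u_i-u_i(x^0)$, regarded as a point of $\mathbb R^d$ with $d=|X|-1$. The *regret* of a mixed profile $p$ is

$$\rho(\theta,p)=\sum_i\Big[\max_a\theta_i(a,p_{-i})-\theta_i(p)\Big].$$

Given an equilibrium $p$ of $\theta$, choose for each $i$ an action $a_i$ that it uses. Let $\Phi_\theta(p')$ list the probabilities $p_i'(a)$ of the actions unused by $p$, and the differences $\theta_i(a,p'_{-i})-\theta_i(a_i,p'_{-i})$ for the used actions $a\ne a_i$. The equilibrium is *regular* if unused actions are strictly inferior and $\Phi_\theta$ has a nonsingular derivative at $p$. A game is regular if all of its equilibria are. Harsanyi's theorem states that all games outside a closed set of measure zero are regular (17, 18).

**Lemma 2.** *For each compact set of regular games there is $C\ge1$ such that the following hold for every $\theta$ in the set. Every profile $p$ is within $C\rho(\theta,p)$ of an equilibrium in the maximum norm. Distinct equilibria are at least $1/C$ apart. Positive equilibrium probabilities are at least $1/C$.*

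*Proof.* Let $p$ be an equilibrium of $\theta$, and consider $(\theta',p')$ near $(\theta,p)$. By the inverse function theorem, $\Phi_{\theta'}$ has a unique zero $q$ near $p$, and $\|p'-q\|$ is at most a constant times $\|\Phi_{\theta'}(p')\|$. This zero is an equilibrium of $\theta'$ with the same support as $p$. Locally, the used actions have probabilities bounded away from zero and the unused actions have losses bounded away from zero. Hence $\|\Phi_{\theta'}(p')\|$ is at most a constant times $\rho(\theta',p')$. Finitely many such neighborhoods cover the equilibrium graph over the compact set, and outside them $\rho$ is bounded away from zero. ∎

Suppose that the posterior $\mu$ of $\theta$ given the record is a product measure with a density. For each $p$, the best reply of $\theta_i$ to $p_{-i}$ is almost surely unique, so its distribution is continuous in $p$. By Brouwer's theorem there is a $p$ such that this distribution is $p_i$ for every $i$. In a *Jordan move*, each player takes his best reply to such a $p$. This is one step of the process in ref. 4. It is optimal for everyone, and it leaves a product posterior.

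Jordan (19) proved exponential convergence of that process under conditions on the prior and the limit. We need a bound that is free of such conditions. Its proof adapts the volume argument that Liu, Paes Leme, and Schneider (20) devised for contextual search.

**Lemma 3.** *Consider a protocol containing a finite or infinite sequence of Jordan moves with profiles $p^1,p^2,\dots$, and suppose that $\|\theta\|\le R$ whenever the first of them occurs. Let $K^k=\prod_iK_i^k$ be the set of games in $[-R,R]^{nd}$ for which the actions taken in the first $k$ moves are best replies to the corresponding profiles. Let*

$$r_k=\max_{\theta\in K^k}\rho(\theta,p^k),$$

*with $r_k=0$ if there is no $k$th move. Then $\sum_kE\,r_k<\infty$.*

*Proof.* The sets $K_i^k$ are compact, convex, decreasing, and almost surely nonempty. For actions $a,b$ of player $i$, let $\omega_k(a,b)$ be the maximum of $|\theta_i(a,p^k_{-i})-\theta_i(b,p^k_{-i})|$ over $K_i^{k-1}$. If $i$ plays $a$, his contribution to $r_k$ is at most $\sum_bp_i^k(b)\,\omega_k(a,b)$. Hence

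$$E\,r_k\le E\sum_i\sum_{a,b}p_i^k(a)\,p_i^k(b)\,\omega_k(a,b).$$

Fix $i,a,b$, write $\omega=\omega_k(a,b)$, and suppose that $\omega>0$ is attained at $\theta_i^*$. Call the move *deep* if $i$ plays whichever of $a,b$ is worse for $\theta_i^*$. This has conditional probability at least $p_i^k(a)p_i^k(b)$. It therefore suffices to bound the sum of $\omega$ over deep moves by a constant.

Let $F$ be the payoff difference between the two actions, signed so that $F(\theta_i^*)=\omega$. It is linear, with $|F(v)|\le2\|v\|$. In a deep move, $F\ge-\omega$ on $K_i^{k-1}$ and $F\le0$ on $K_i^k$. For $\sigma>0$ put $A^k=K_i^k+[-\sigma,\sigma]^d$, and suppose that $\omega\ge8\sigma$. Then $F\le\omega/4$ on $A^k$, whereas $F\ge7\omega/16$ on the subset $\frac34\theta_i^*+\frac14A^{k-1}$ of $A^{k-1}$. Thus

$$\operatorname{vol}A^k\le(1-4^{-d})\operatorname{vol}A^{k-1}.$$

These volumes lie between $(2\sigma)^d$ and $(2R+2\sigma)^d$. So at most $4^dd\log(1+R/\sigma)$ deep moves have $\omega\ge8\sigma$. Integrating over $0<8\sigma\le2R$ gives the required bound. ∎

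The next lemma removes a small set of games without changing any one player's distribution. A *grid* is the partition of $\mathbb R^{nd}$ into half-open dyadic cubes of one size, called *cells*.

**Lemma 4.** *Let $\mu$ be a product measure and $B$ a union of cells. Suppose that $\mu(B\mid\theta_i)\le1/(4n)$ almost surely for each $i$. Then there is a function $0\le\varphi\le2$, constant on cells and zero on $B$, such that $E_\mu[\varphi\mid\theta_i]=1$ for each $i$.*

*Proof.* Draw $\theta^0,\dots,\theta^{n-1}$ independently from $\mu$. Form $n$ new profiles by setting $\tilde\theta^l_j=\theta_j^{l+j}$, with superscripts taken modulo $n$. Each new profile has law $\mu$ and shares exactly one player's coordinate with $\theta^0$.

Let $A$ be the event that $\theta^1,\dots,\theta^{n-1}$ and all the new profiles lie outside $B$. Then $P(A\mid\theta^0)\ge1/2$. Put $W=\mathbf 1\{\theta^0\in B\}\mathbf 1_A/P(A\mid\theta^0)\le2$, and define

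$$\mu'(Z)=\mu(Z)+E\Big[W\sum_l\big(\mathbf 1\{\tilde\theta^l\in Z\}-\mathbf 1\{\theta^l\in Z\}\big)\Big].$$

Each player's coordinates have only been permuted, so $\mu'$ has the same marginals as $\mu$. The term for $\theta^0$ removes exactly the mass on $B$. Each of the other $2n-1$ terms vanishes on $B$ and has density at most $2/(4n)$ with respect to $\mu$. Since $W$ depends only on cells, $\varphi=d\mu'/d\mu$ has the stated properties. ∎

*The protocol.* Choose $0<\gamma<1$ with $(2n+1)\gamma\le\varepsilon$. The protocol is a sequence of *runs*, each ended by an announcement called a *restart*. A run begins with a product posterior $\mu^0$ that has a density. Choose a grid and a finite union $G$ of its cells such that the closure of $G$ consists of regular games and the complement $B$ satisfies $\mu^0(B)\le\gamma/(32n^2)$. Let $C$ be the constant of Lemma 2 for the closure of $G$. The run uses integers $0=L_0\le L_1\le\dots$ that will be chosen below.

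Round $k=0,1,2,\dots$ of the run has three steps. In each, $\mu$ denotes the posterior at the beginning of the step, which will always be a product measure.

*Step 1: screening.* Let $A=\prod_iA_i$, where $A_i=\{\theta_i:\mu(B\mid\theta_i)\le1/(8n)\}$. This is a bounded union of cells. If $\mu(A)\ge1/2$ and $\theta\in A$, announce "continue." The new posterior is then a product that satisfies the hypothesis of Lemma 4. Otherwise announce a restart and name the cell containing $\theta$, which also leaves a product posterior.

*Step 2: a block.* Skip this step if $L_k=0$. Otherwise let $p^k,K^k,r_k$ refer to the $k$ Jordan moves made so far in this run, with $R$ chosen so that $G\subseteq[-R,R]^{nd}$. Put

$$\eta_k=4nC^2L_kr_k,$$

and skip the step if $\eta_k>1/2$.

In the remaining case $2Cr_k<1/C$. By Lemma 2, each $\theta\in G\cap K^k$ has exactly one equilibrium $q(\theta)$ within $Cr_k$ of $p^k$. It is continuous in $\theta$, because the equilibrium graph is closed. Fix one of these equilibria and call it $\hat q$. They all have the same support, and $q(\theta)\ge(1-2C^2r_k)\hat q$ coordinatewise.

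Let $M_q$ be the law of the players' action counts in $L_k$ independent plays of $q$. Then $M_{q(\theta)}\ge(1-\eta_k/2)M_{\hat q}$. With $\varphi$ from Lemma 4, draw the allotments $c$ with probabilities

$$\kappa(c\mid\theta)=M_{\hat q}(c)+\varphi(\theta)\big[M_{q(\theta)}(c)-M_{\hat q}(c)\big]\ \ge\ (1-\eta_k)M_{\hat q}(c),\qquad[5]$$

where the second term is zero on $B$. After the block has been played, announce "continue" with probability $(1-\eta_k)M_{\hat q}(c)/\kappa(c\mid\theta)$. The joint probability of $c$ and "continue" is then $(1-\eta_k)M_{\hat q}(c)$ for every $\theta$. Thus the posterior returns exactly to $\mu$.

Otherwise announce a restart. The posterior is now proportional to $\psi\mu$, where $\psi(\theta)=\kappa(c\mid\theta)-(1-\eta_k)M_{\hat q}(c)$. This function is nonnegative and continuous on the intersection of each cell with $K^k$. Its infima over finer and finer dyadic cubes increase to it, so on $K^k$ it is a countable sum $\sum_I a_I\mathbf 1_I$ over dyadic cubes, with $a_I\ge0$. Let the restart name the cube $I$ with probability $a_I\mathbf 1_I(\theta)/\psi(\theta)$. The next run then begins with the product measure $\mu(\cdot\mid I)$.

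*Step 3.* Make Jordan move number $k+1$, selecting its profile by a fixed rule that depends only on $\mu$.

*The block lengths.* Consider first the run with Step 2 deleted, and let $\bar r_k$ be the expectation of $r_k$ in it. By Lemma 3, $\sum\bar r_k<\infty$. We can therefore choose nondecreasing integers $L_k\to\infty$ such that

$$L_k\le k^{1/3},\qquad 4nC^2\sum_kL_k\bar r_k\le\gamma/2.$$

Step 2 either ends the run or leaves the posterior unchanged. Reinstating it can only lower the probability of any given sequence of Jordan moves. Hence $E\sum_k\eta_k\le\gamma/2$, and the run ends in Step 2 with probability at most $\gamma/2$.

At a screening, the conditional probability of a restart is at most twice that of $\theta\notin A$. The event $\theta\notin A$ can occur only once in a run. It requires one of the $n$ martingales $P(\theta\in B\mid\theta_i,w^s)$ to exceed $1/(8n)$. By the maximal inequality, the run ends in Step 1 with probability at most $16n^2\mu^0(B)\le\gamma/2$.

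Thus each run ends with conditional probability at most $\gamma$. Almost surely there is a last run, which goes on forever. In it $\sum\eta_k<\infty$, so $r_k\to0$ and all but finitely many blocks are played.

*Rationality.* Only blocks need to be checked. Since $E_\mu[\varphi\mid\theta_i]=1$, Eq. **5** shows that the law of the allotments given $\theta_i$ and the record is $E_\mu[\varphi(\theta)M_{q(\theta)}\mid\theta_i]$. From $i$'s standpoint, then, the block is distributed as if some $q(\theta_i,\theta'_{-i})$ had been drawn and then played independently $L_k$ times. Given his allotment and the actions so far, his forecast is a mixture of the corresponding $q_{-i}(\theta_i,\theta'_{-i})$.

Each of these comes from a Nash equilibrium of a game in which $i$ has his true payoffs and uses exactly the support of $\hat q_i$. Every action in that support is a best reply to each of them, and hence to the mixture. So sampling from the allotment is exactly optimal.

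*Prediction.* Within a run, let $Y_k$ be the sum of $|q^t-\hat q|^2$ over the periods of block $k$. Put $Y_k=0$ if the block is not played or is followed by a restart. On the event "continue," the law of the block's actions is dominated by that of independent plays of $\hat q$. When $l$ periods remain, $q_j^t$ is the empirical distribution of $j$'s last $l$ actions in the block. Under independent play, its mean square distance from $\hat q_j$ is at most $1/l$.

For $L_k\ge1$, the conditional mean of $Y_k$ is therefore at most $n(1+\log L_k)$. Also $Y_k\le2nk^{1/3}$. The strong law for martingale differences gives

$$\sum_{k\le N}Y_k=o\Big(\sum_{k\le N}L_k\Big)\quad\text{almost surely.}$$

Now consider the last run. Its first $N$ rounds contain $N$ Jordan moves, which are a vanishing fraction of their periods. The current round is also a vanishing fraction of elapsed time. In block $k$, all forecasts are within $O(r_k)$ of $\hat q_{-i}$. This proves Eq. **1**. Finally, the true game satisfies $\rho(\theta,p^k)\le r_k\to0$, and $\|\hat q-p^k\|\le Cr_k$. So the distance from $\hat q$ to $Q^1(u)$ tends to zero, which proves Eq. **2**.

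*The prior.* Let $\pi$ be the law of $(\theta,z)$ from Lemma 1. Let $\pi^0$ be the law with the same distribution of $\theta$ and independent uniform signals. Under $\pi^0$ the decoded messages are drawn from $\prod_i\kappa_i$ instead of $\kappa$. Given $\theta$ and the messages, the signals have the same law in both cases.

Couple the two records stage by stage, counting either a disagreement or a restart as a failure. No failure occurs at a Jordan move. At a block, both laws dominate $(1-\eta_k)^nM_{\hat q}$, so failure has probability at most $n\eta_k$. At an announcement it has probability at most

$$P(\text{restart}\mid\theta,w)+\sum_iP(\text{restart}\mid\theta_i,w).$$

Summing expectations over the first run shows that $\pi$ and $\pi^0$ are within $(2n+1)\gamma\le\varepsilon$ in total variation.

To show that $\pi$ is absolutely continuous with respect to $\pi^0$, it suffices that $\sup_sD_s<\infty$ almost surely under $\pi$ (ref. 21, section 4.3). Consider the factors of Eq. **4** in the last run. A Jordan move contributes 1. A screening contributes at most

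$$\prod_i\big[1-P(\text{restart}\mid\theta_i,w)\big]^{-1}.$$

By Eq. **5**, a block and its announcement together contribute at most $(1-\eta_k)^{1-n}$ times an expression of the same form. There are finitely many restarts. By the conditional Borel–Cantelli lemma, their conditional probabilities have a finite sum for each $i$. Since $\sum\eta_k<\infty$ as well, the product is bounded.

It remains to dispense with the signals. Under $\nu_i$, the conditional law of $u_i(x^0)$ given $\theta_i$ has a density. Define $u_i(x^0)$ to be its $z_i$-quantile. Up to null sets, $(\theta_i,z_i)\mapsto u_i$ is a bijection, so a player who knows $u_i$ knows his signal. These maps carry $\pi^0$ to $\nu$. By Lemma 1(*i*), they carry $\pi$ to a prior with marginals $\nu_i$. This completes the proof of Theorem 1.

**Proof of Theorem 2.** The idea is that a set of types of positive measure can be indifferent only if their forecasts move with their payoffs. Every stretch of indifference uses up a fixed amount of this sensitivity, and Lipschitz forecasts have only a finite amount.

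We first reduce the second hypothesis to the first. In a Bayesian equilibrium, the probability that $i$ assigns to the opponents' actions along $h$ is a ratio of two integrals of $D$ against weights that do not involve $u_i$. Whether it vanishes is therefore independent of $u_i$, and its logarithm is Lipschitz uniformly in $h$. After histories where it vanishes, replace the forecasts by uniform ones. For almost every type profile, this affects neither optimality nor accuracy at histories reached with positive probability. We shall use rationality only at those histories.

For an action $a$ of player $i$, let the *score* $S_{i,a}(h)$ be the derivative of $\ell_i(u_i,z_i,h)$ with respect to a bonus added to all of $i$'s payoffs from playing $a$.

**Lemma 5.** *For almost every type of player $i$, the scores exist at all histories, are bounded by $\Lambda$, and are martingales under his forecasts and any plan. Let $m\ge1$ satisfy $\delta_i^m(2+4\Lambda\|u_i\|)\le1/2$. Suppose that two plans are optimal at $h$, one playing $a$ for the next $m$ periods and the other avoiding $a$ for the next $m$ periods. Then under one of them, the mean square change in $S_{i,a}$ over these periods is at least $1/(16\|u_i\|^2)$.*

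*Proof.* The expected payoff $W(\sigma)$ of a plan $\sigma$ from $h$ on is locally Lipschitz in $u_i$, uniformly in $\sigma$. The same is then true of $V=\sup_\sigma W(\sigma)$. There are countably many histories, so for almost every type all the scores and all the corresponding derivatives $V'$ exist. Differentiating the identity that forecast probabilities sum to one gives the martingale property.

Count time from $h$, and write $S_t$ for the score after $t$ periods. By dominated convergence,

$$W'(\sigma)=E_\sigma\,(1-\delta_i)\sum_{t\ge1}\delta_i^{t-1}\Big[\mathbf 1\{x_i^t=a\}+u_i(x^t)(S_t-S_0)\Big].$$

If $\sigma$ is optimal, then $V-W(\sigma)$ has a minimum at $u_i$, so $W'(\sigma)=V'$. The two plans thus have equal derivatives. The contributions of the first term differ by at least $1-2\delta_i^m$. Since $E_\sigma|S_t-S_0|$ is nondecreasing and at most $2\Lambda$, the contribution of the second term is at most $\|u_i\|\,(E_\sigma|S_m-S_0|+2\Lambda\delta_i^m)$ in absolute value. Hence $E_\sigma|S_m-S_0|\ge1/(4\|u_i\|)$ for one of the plans. ∎

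For fixed payoffs $u$, call strategies and forecasts *self-confirming* if, at every history of positive probability, the next-period forecasts are correct and only optimal actions are used. This property passes to continuations from such histories. Because of discounting, it is also preserved under pointwise limits of payoffs, strategies, and forecasts. Every Nash equilibrium of the repeated game, with correct forecasts, is self-confirming. The following is a limiting form of Lemmas 2, 3, and 5 of ref. 3.

**Lemma 6.** *For $u^0$ as in Theorem 2(a), there are $\lambda,c>0$ such that, whenever $\|u-u^0\|\le\lambda$, self-confirming strategies give every action probability at least $c$ at every history.*

*Proof.* By compactness and passage to continuations, it suffices to prove full support in the first period when $u=u^0$. Normalize the value of $u^0$ to zero, and suppose that $\delta_1\le\delta_2$. Let $y_t$ be player 1's expected payoff in period $t$, and put $V_t^j=\sum_{s\ge t}\delta_j^{s-t}y_s$. Each player can secure zero against any forecast, so $V_t^1\ge0\ge V_t^2$ for all $t$. On the other hand,

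$$V_1^2=V_1^1+(\delta_2-\delta_1)\sum_{t\ge2}\delta_2^{t-2}V_t^1.$$

Hence $V_1^1=V_1^2=0$. Neither player can earn a positive amount against the other's first-period mixture, since he could secure zero afterward. These mixtures therefore form an equilibrium of $u^0$, and so they have full support. ∎

Now fix a type profile for which Lemma 5 holds. Let $e(h)$ be the total squared forecast error at $h$. In part (*a*) we also allow $e(h)$ to be the squared distance of play from $Q^\infty(u)$.

We claim that, for some $k$, the conditional expected sum of $e$ over the next $k$ periods is bounded away from zero over all histories of positive probability. The theorem follows from this claim by the martingale strong law, applied to consecutive groups of $k$ periods.

Suppose that the claim is false. Choose histories $h_k$ of positive probability at which the $k$-period expectation is at most $1/k$. Along a subsequence, the strategies, forecasts, and scores following $h_k$ converge pointwise. At every continuation that has positive probability under the limiting strategies, $e$ tends to zero. So the limit is self-confirming or, under the second definition of $e$, plays in the closure of $Q^\infty(u)$ along its path.

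In part (*a*), Lemma 6 shows that the limit has full support at every history in either case. Given $N$, it follows that for large $k$ every action of player 1 is optimal throughout the $Nm$ periods following $h_k$. Apply Lemma 5 at the start of each group of $m$ periods, and follow the plan it provides. Martingale increments are orthogonal, so the mean square change in the score is at least $N/(16\|u_1\|^2)$. It is also at most $4\Lambda^2$. This is a contradiction for large $N$.

In part (*b*), the limit plays a one-shot equilibrium at every history on its path, so someone always randomizes. The limiting forecasts are correct, so the limiting scores are bounded martingales under the limiting strategies. By Lemma 5 with $m=1$, their conditional variances sum to at least $1/(16\|u\|^2)$ in every period. This is impossible for finitely many bounded martingales, and Theorem 2 is proved.

**Proof of Theorem 3.** Take $\lambda\le1/12$. Player $i$'s payoff from action $a$, when the opponent plays H with probability $p$, has the form

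$$v_i+b_i(a)(p-\tau_i).\qquad[6]$$

Here $|\tau_i-\frac12|\le\lambda$, and the two slopes $b_i(a)$ have known, opposite signs and absolute values in $[1,3]$. In the one-shot equilibrium, each player's probability of H is the other's threshold. The threshold is a Lipschitz function of $u_i$. It has a continuous density, because it equals $Y/(Y+Y')$ for independent variables $Y,Y'\in[2-\lambda,2+\lambda]$ with continuous densities.

*Part (a).* We return to the example, now making the correlation fade out at the ends of each interval so that the density is continuous. Put $\xi=\frac12-2\lambda$ and $\zeta=\frac12+2\lambda$, and take $\lambda$ so small that $\zeta<\xi^\alpha$. Let $k_0$ be large.

Round $k$ consists of a Jordan move and possibly a block of length $L=\lfloor k^{1/3}\rfloor$. Until the protocol stops, the posterior of the thresholds is a product $\mu_1\times\mu_2$ on a rectangle $J_1\times J_2$. In a Jordan move both probabilities of H lie within $\lambda$ of $\frac12$. Otherwise all types of one player would take the same action, so would all types of the other, and there would be a pure equilibrium. The block is played if $k\ge k_0$ and, for both $i$, the length of $J_i$ lies in $[\xi^k,\zeta^k]$ and the density of $\mu_i$ varies by at most a factor of 2 on $J_i$.

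For the block, divide $J_i$ into a *core* and two *ends*, each end having relative length $4^{-L}/8$. A type in an end will play, throughout the block, his best reply to forecasts in the core. For player $j$ these types generate a measure $e_j$ on the head counts $\{0,L\}$, of total mass $\bar e_j\le4^{-L}/2$.

Let $\chi_i=1$ on the core. On each end let $\chi_i$ be piecewise linear, equal to 1 at the inner endpoint and 0 at the outer one, with its value at the midpoint chosen to make its $\mu_i$-mean over that end zero. By the condition on the density, this value lies in $[-1,0]$.

Let $\mathrm{Bin}_\tau$ be the binomial law with $L$ trials and bias $\tau$. It gives each count probability at least $3^{-L}$. For $\tau$ in $i$'s core and $j\ne i$, put

$$\Gamma_{i,\tau}=\frac{\mathrm{Bin}_\tau-e_j}{1-\bar e_j},\qquad\Psi_i(\tau)=\Gamma_{i,\tau}-\bar\Gamma_i,$$

where $\bar\Gamma_i$ is the $\mu_i$-average of $\Gamma_{i,\tau}$ over the core. On an end with inner endpoint $\tau^*$, put $\Psi_i(\tau)=\chi_i(\tau)\Psi_i(\tau^*)$. Thus $\Psi_i$ has mean zero on each of the three parts of $J_i$.

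Player $j$'s message consists of the part containing $\tau_j$ and a count $c_j$. Given the thresholds, the two counts are independent, and

$$c_j\sim\bar\Gamma_i+\chi_j(\tau_j)\Psi_i(\tau_i).\qquad[7]$$

Coordinatewise $|\Psi_i|/\bar\Gamma_i\le4L3^L\zeta^k$, so this is a distribution with full support when $k_0$ is large. A core type plays $c_j$ heads in random order. If both players use both actions in the block, then both are core types and their messages have been revealed. The posterior is then a product on the cores, with $\mu_i$ reweighted by $\mathrm{Bin}_{\tau_i}(c_j)$.

Otherwise the protocol stops. From then on the players use, in each period, an equilibrium of the one-shot Bayesian game given the history. One exists because actions are finite, payoffs are bounded, and the types have a density with respect to a product measure (22).

We check optimality in a block, using Lemma 1(*iii*). Because $\Psi_j$ has mean zero on each part, $i$'s own count says nothing about which part contains $\tau_j$. So $i$ assigns the law $e_j+(1-\bar e_j)(\bar\Gamma_i+\Psi_i(\tau_i))$ to the number of heads that $j$ actually plays. For a core type this is $\mathrm{Bin}_{\tau_i}$, and he is indifferent throughout. For an end type it is

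$$\chi_i\,\mathrm{Bin}_{\tau^*}+(1-\chi_i)\,\overline{\mathrm{Bin}},$$

where $\overline{\mathrm{Bin}}$ is the average of $\mathrm{Bin}_\tau$ over the core. Since $1-\chi_i\ge0$, his forecasts always lie weakly on the core side of $\tau^*$, and his constant action is optimal.

Given the record alone, $j$'s actual count has law $\overline{\mathrm{Bin}}$. The probability of ever stopping is thus at most $\sum_{k\ge k_0}4(2/3)^L$, which is below $\varepsilon$ for large $k_0$.

Suppose that the protocol never stops. Each round retains a fraction between $\frac12-\lambda-o(1)$ and $\frac12+\lambda$ of each player's posterior mass. The logarithm of the reweighting in round $k$ is $3L$-Lipschitz and varies by at most $3L\zeta^k$ on $J_i$, which is summable. Hence the prior mass of $J_i$ in round $k$ lies between $(\frac12-\lambda)^ke^{-o(k)}$ and a constant times $(\frac12+\lambda)^k$.

The prior density is continuous and almost surely positive at the true threshold. So $J_i$ shrinks to that point, its length is comparable to its prior mass, and the posterior density on it becomes asymptotically constant. Thus all but finitely many blocks are played. In them $i$'s forecast equals $\tau_i$. Since $j$'s count has law $\overline{\mathrm{Bin}}$, the expected sum over a block of the squared distances between $\tau_i$ and $j$'s probability of H is $O(\log L+L\zeta^{2k})$. Eqs. **1** and **2** follow from the strong law, as in Theorem 1.

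Finally, by Eqs. **4** and **7**, block $k$ contributes to the density the factor

$$\prod_{j=1,2}\Big[1+\chi_j(\tau_j)\frac{\Psi_i(\tau_i)(c_j)}{\bar\Gamma_i(c_j)}\Big],\qquad i\ne j.$$

The law of $c_j$ given $\tau_j$ and the record is $\bar\Gamma_i$, so its decoding from $z_j$ can be taken to depend only on the record. For fixed $z$, the threshold pairs that reach block $k$ with different records therefore form rectangles with disjoint interiors. The factor equals 1 on their boundaries and outside them.

The factor differs from 1 by at most $\zeta^ke^{o(k)}$, and its Lipschitz constant is at most $(\zeta/\xi)^ke^{o(k)}$, uniformly in $z$. Its $\alpha$-Hölder constant is thus at most $(\zeta/\xi^\alpha)^ke^{o(k)}$. These bounds are summable. For large $k_0$, the product over $k\ge k_0$ converges uniformly to a density with the required properties.

*Part (b).* Attach to player $i$ a public interval $J_i^k$, starting from $J_i^0=[\frac12-\lambda,\frac12+\lambda]$. Round $k$ begins with a test period, in which $i$ forecasts that H will be played with probability equal to the midpoint of $J_i^k$. If he takes the action that is best for thresholds below the midpoint, $J_i^{k+1}$ is the lower three-quarters of $J_i^k$. Otherwise it is the upper three-quarters. For the next $L_k=L_0+k$ periods, he forecasts the point of $J_i^k$ nearest to $\tau_i$. Choose $L_0$ so that $12\delta_i^{L_0}<1-\delta_i$ for both players.

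Suppose that $\tau_i\in J_i^k$, an interval of length $r$. If $\tau_i$ lies in its middle half, either test action keeps $\tau_i$ in $J_i^{k+1}$. Otherwise the myopic best reply does so, and by Eq. **6** it earns at least $r/2$ more than the alternative. The next $L_k$ periods yield $v_i$ after either action. All later forecasts lie in $J_i^k$, so later periods can compensate by at most $6r\delta_i^{L_k}/(1-\delta_i)<r/2$. By induction, optimal play keeps $\tau_i$ in all the intervals.

Outside the test periods, player $i$ therefore forecasts $\tau_i$, and his action has no effect on his later forecasts. Both actions are optimal. Let him play H with probability equal to the midpoint of the opponent's current interval. The intervals shrink to the thresholds and the test periods have density zero, so Eqs. **1** and **2** hold.

Along any history, the log-likelihoods of two types with thresholds $\tau$ and $\tau'$ differ by at most

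$$3\sum_kL_k\min\big\{|\tau-\tau'|,(3/4)^k\big\}\le3|\tau-\tau'|^\alpha\sum_kL_k(3/4)^{k(1-\alpha)}.$$

The last sum is finite, so the forecasts are $\alpha$-Hölder. This completes the proof of Theorem 3.

---

1. Kalai, E. & Lehrer, E. (1993) *Econometrica* **61,** 1019–1045.
2. Jordan, J. S. (1993) *Games Econ. Behav.* **5,** 368–386.
3. Foster, D. P. & Young, H. P. (2001) *Proc. Natl. Acad. Sci. USA* **98,** 12848–12853.
4. Jordan, J. S. (1991) *Games Econ. Behav.* **3,** 60–81.
5. Jordan, J. S. (1995) *Games Econ. Behav.* **9,** 8–20.
6. Nyarko, Y. (1998) *Econ. Theory* **11,** 643–655.
7. Foster, D. P. & Young, H. P. (2003) *Games Econ. Behav.* **45,** 73–96.
8. Noguchi, Y. (2015) *Econometrica* **83,** 353–373.
9. Leike, J., Taylor, J. & Fallenstein, B. (2016) in *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*, pp. 427–436.
10. Wyeth, C., Hutter, M., Leike, J. & Taylor, J. (2025) arXiv:2508.16245.
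11. Nachbar, J. H. (1997) *Econometrica* **65,** 275–309.
12. Nachbar, J. H. (2005) *Econometrica* **73,** 459–480.
13. Norman, T. W. L. (2022) *Games Econ. Behav.* **136,** 142–152.
14. Radner, R. & Rosenthal, R. W. (1982) *Math. Oper. Res.* **7,** 401–409.
15. Kajii, A. & Morris, S. (1997) *Econometrica* **65,** 1283–1309.
16. Rosenblatt, M. (1952) *Ann. Math. Stat.* **23,** 470–472.
17. Harsanyi, J. C. (1973) *Int. J. Game Theory* **2,** 235–250.
18. van Damme, E. (1991) *Stability and Perfection of Nash Equilibria* (Springer, Berlin), 2nd Ed., Chap. 2.
19. Jordan, J. S. (1992) *Games Econ. Behav.* **4,** 202–217.
20. Liu, A., Paes Leme, R. & Schneider, J. (2020) arXiv:2003.01703.
21. Durrett, R. (2019) *Probability: Theory and Examples* (Cambridge Univ. Press, Cambridge, U.K.), 5th Ed.
22. Milgrom, P. R. & Weber, R. J. (1985) *Math. Oper. Res.* **10,** 619–632.
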